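\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\rank}{\mathrm{rank}\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\sn}{\mathsf{s}}
\newcommand{\tsn}{\tilde{\mathsf{s}}}

\begin{document}
\title{The quantum Slepian-Wolf region of a random state\\ on $m+m$ qubits, to leading order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
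Alice and Bob hold many copies of a mixed state. Without communicating with each other, they wish to send these copies to Charlie while preserving the entanglement with a purifying Reference. We determine the optimal asymptotic rate region, up to an additive $o(m)$, for all but a vanishing fraction of the states of rank $2^r$ on $m+m$ qubits. It consists of the rate pairs that dominate a convex combination of $(r/2,m)$, $(m,r/2)$ and $(r,r)$. In particular, the optimal total rate is $\min\{2r,\,m+r/2\}+o(m)$, and the fully quantum Slepian-Wolf region of Abeyesinghe, Devetak, Hayden and Winter ceases to be optimal to leading order when $r/m$ falls below $2/3$.

Our main contribution is the converse. It is an exponential strong converse, it allows arbitrary entanglement among Alice, Bob and Charlie, and it holds for every source with nearly flat marginals and a nearly optimal spectral gap. The matching protocols use no shared resource. We do not consider side information or unequal local dimensions.
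\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} showed that two correlated classical sources can be compressed separately at a total rate equal to their joint entropy. The quantum problem, studied in \cite{Ahn} for ensembles, was given the following form by Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW}.

\vspace{0.1in}
\noindent{\bf Task:} Alice ($M$), Bob ($N$) and Reference ($R$) share $n$ copies of a pure state $\ket{\Psi}_{RMN}$. Alice sends $nQ_A$ qubits and Bob sends $nQ_B$ qubits to Charlie. Charlie must output registers $M^nN^n$ whose joint state with $R^n$ is close to $\Psi^{\otimes n}$.
\vspace{0.1in}

They showed that $(Q_A,Q_B)$ is achievable as $n\to\infty$ whenever
\begin{equation}\label{eq:fqsw}
Q_A\geq \tfrac12 \mathrm{I}(R:M),\qquad Q_B\geq \tfrac12 \mathrm{I}(R:N),\qquad Q_A+Q_B\geq \tfrac12\big(\mathrm{S}(M)+\mathrm{S}(N)+\mathrm{S}(R)\big).
\end{equation}
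They also proved an outer bound, in which the squashed entanglement of $\Psi_{MN}$ is subtracted from the last expression. This settles the problem for separable sources. For entangled sources the two bounds can be far apart.

Horodecki, Oppenheim and Winter \cite{HOW} showed that, if each sender shares entanglement with Charlie, the exact saving in total rate is a quantity they call mutual independence. It is defined by an optimization over all sequences of local operations, and they left open its value and the shape of the region. Anshu, Jain and Warsi \cite{AJW} extended (\ref{eq:fqsw}) to the one-shot setting and to side information. They proved a matching converse for the time-reversed task, when Alice and Bob have no side information. As they explain, that converse does not transfer to the task above, because the senders can exploit the entanglement in the source. They suggested that a near-optimal converse might be found if all three parties may share entanglement. The achievable region has also been extended to many senders \cite{AHS,CW}, and generic classical-quantum sources have been solved \cite{KW}. We know of no earlier determination of the region, even to leading order, for the highly entangled states that one obtains by choosing a state of moderate rank at random \cite{HLW}.

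\vspace{0.1in}
\noindent{\bf Our Results:} Let $M$ and $N$ consist of $m$ qubits each and $R$ of $r$ qubits, where $1\leq r\leq 2m$. Define
\begin{equation}\label{eq:hull}
\cH(m,r)=\mathrm{conv}\big\{(r/2,\,m),\ (m,\,r/2),\ (r,\,r)\big\}+\mathbb{R}_{\geq0}^2 .
\end{equation}
For a Haar-random $\ket{\Psi}_{RMN}$, the following hold with probability tending to $1$ as $m\to\infty$.
\begin{itemize}
\item Every pair in $\cH(m,r)$ is achievable without entanglement, after adding $O(\log m)$ to each rate (Theorems \ref{thm:ach} and \ref{thm:main}).
\item If a pair remains outside $\cH(m,r)$ after adding $g(m)=40\,m\log\log m/\log m$ to each rate, then every protocol on $n$ copies has squared fidelity at most $2^{-n}$. This holds for every $n$ and for any entanglement shared by Alice, Bob and Charlie (Theorem \ref{thm:conv}).
\end{itemize}
The additive gap does not depend on $n$, so these are statements about the asymptotic rate region of each fixed source. The converse uses only a deterministic property of the source, which we call expansion (Definition \ref{def:exp}).

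The first two points in (\ref{eq:hull}) are the corners of (\ref{eq:fqsw}), and the third lies outside that region exactly when $r<2m/3$. For expanding sources we thus obtain a near-optimal converse in the tripartite model proposed in \cite{AJW}, and we find that this model improves the rates by at most $o(m)$. We also obtain their mutual independence to leading order and answer a question from \cite{HOW} on corner points.

\vspace{0.1in}
\noindent{\bf Techniques:} If Alice sends fewer than $r$ qubits per copy, then Bob's message must by itself convey correlations with Reference. We prove an uncertainty relation (Lemma \ref{lem:unc}) which shows that, for an expanding source, this forces Bob to give up nearly all of his correlation with Alice on some set $D$ of copies. These copies can then be replaced by maximally entangled states shared with Charlie, at a controlled loss in fidelity. Charlie can now predict much of both messages, and hashing shortens them by the cost that (\ref{eq:fqsw}) assigns to the copies in $D$. We repeat this, exchanging the senders as needed, until both send about $r$ qubits for each remaining copy.

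The main difficulty is to define $D$, since the natural tests for different sets do not commute. We obtain it from the Pauli expansion of an operator built from Charlie's decoder, after applying a small-bias Pauli channel \cite{AS}. Expansions into traceless parts were used in \cite{CGB,CW} to avoid simultaneous smoothing in achievability proofs. The purity estimate in Lemma \ref{lem:unc} resembles the min-cut formula for random tensor networks \cite{RTN}, but here the other tensors may depend on the source. Quantum expanders \cite{Hastings} were recently used for a different incompressibility result in \cite{Wolff}.

For the point $(r,r)$, the senders transmit the registers that carry irreducible representations of the symmetric group. The same registers are used for entanglement concentration in \cite{MH}. Our analysis draws on the convex-split lemma \cite{ADJ} and on the privacy blanket of the shuffle model \cite{BBGN}. Mazzola, Renner and Sutter \cite{MRS} also decouple many copies from a reference by appending and shuffling, using a channel that acts jointly on the two laboratories. Our senders act independently.

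\subsection*{Organization}
Section \ref{sec:prelim} contains notation and standard facts. Sections \ref{sec:ach} and \ref{sec:conv} prove the achievability and the converse, and can be read independently. Section \ref{sec:region} combines them. Appendix \ref{app:unc} proves the uncertainty relation, and Appendix \ref{app:random} shows that random sources are expanding.

\section{Quantum information theory}\label{sec:prelim}

All registers are finite dimensional, logarithms are to base $2$, and $O(\cdot)$ hides absolute constants. We write $\mu_A=\id_A/|A|$ for the maximally mixed state, $\tr_A=\Tr_A/|A|$ for the normalized partial trace, and $\ket{\Phi}_{\bar AA}$ for a maximally entangled state. For a vector $v$, not necessarily normalized, $v_A$ is the marginal of $\ket v\bra v$ on $A$. For a set $I$ of copies, $A_I$ denotes the corresponding copies of $A$. Fidelity is $\mathrm{F}(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and $\mathrm{S}$, $\mathrm{D}$, $\mathrm{I}(\cdot:\cdot)$ denote entropy, relative entropy and mutual information. Throughout,
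$$|M|=|N|=d=2^m,\qquad |R|=K=2^r,\qquad m\geq2,\qquad 1\leq r\leq 2m .$$

\begin{fact}\label{fact:dom}
If vectors $\ket\omega_{AB}$ and $\ket\chi_{AC}$ satisfy $\omega_A\preceq\chi_A$, then $\ket\omega=X\ket\chi$ for a contraction $X:C\to B$.
\end{fact}

\begin{fact}\label{fact:dim}
If $X_{AB}\succeq0$, then $X_{AB}\preceq |A|\,\id_A\otimes\Tr_AX_{AB}$.
\end{fact}

\begin{fact}[\cite{Petz,MDSFT}]\label{fact:norm}
For a state $\sigma$ and an operator $X$ on its support, let $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$. This quantity does not increase when a channel is applied to both $X$ and $\sigma$. If $\sigma\succeq\nu\sigma'$, then $\|X\|^2_\sigma\leq\|X\|^2_{\sigma'}/\nu$. Moreover, $\|X\|_1\leq\|X\|_\sigma$ and $\mathrm{D}(\rho\|\sigma)\leq 2\|\rho-\sigma\|_\sigma^2$.
\end{fact}

\begin{fact}[Markov's inequality for polynomials]\label{fact:markov}
If a polynomial of degree $j$ with values in a normed space has norm at most $c$ on $[0,1]$, then its derivative has norm at most $2cj^2$ there.
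\end{fact}

\begin{fact}[Small-bias sets, see \cite{AS}]\label{fact:bias}
For $\eps\in(0,1)$ there are $L=O(r/\eps^2)$ Pauli operators $U_1,\ldots,U_L$ on $r$ qubits such that $\cE(X)=\frac1L\sum_uU_uXU_u^\dagger$ multiplies each non-identity Pauli operator by a number in $[-\eps,\eps]$.
\end{fact}

A random choice of the $U_u$ works, by Hoeffding's inequality. For a finite family of vectors $\xi=(\xi_k)$ we put $\|\xi\|^2=\sum_k\|\xi_k\|^2$. Given operators $\Pi_k$, we write $\Pi\xi$ for the family $(\Pi_k\xi_k)$.

\begin{lemma}\label{lem:band}
Let $\xi$ be a family of $L$ vectors on $AB$ with $\|\xi\|\leq1$. Let $\sn$ be a seminorm on such families with $\sn\leq c\|\cdot\|$ and $\sn(\xi)>0$. There is $\lambda>0$ such that the projectors $\Pi_k$ onto the eigenvalues of $(\xi_k)_A$ in $(\lambda/2,\lambda]$ satisfy
$$\sn(\Pi\xi)\geq\frac{\sn(\xi)}{O\big(\log(2cL|A|/\sn(\xi))\big)},\qquad \sum_k\Tr\,\Pi_k\leq\frac2\lambda .$$
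\end{lemma}
\begin{proof}
The eigenvalues below $\sn(\xi)^2/(4c^2L|A|)$ contribute a family of seminorm at most $\sn(\xi)/2$. Divide the remaining eigenvalues into dyadic intervals and use the triangle inequality.
\end{proof}

The next lemma is a form of sequential decoding \cite{Sen}.

\begin{lemma}\label{lem:hash}
Let vectors $\xi_k$ and projectors $\Pi_k$ satisfy $\sum_{k,k'}\|\Pi_{k'}\xi_k\|^2\leq2^c$. Let $h$ be a uniformly random function into $\{0,1\}^\ell$, and put $J_k=\Pi_k\prod_{k'<k,\,h(k')=h(k)}(\id-\Pi_{k'})$, with smaller indices acting first. Then $\sum_{k:h(k)=y}J_k^\dagger J_k\preceq\id$ for all $y$, and $\mathbb{E}\|J\xi-\Pi\xi\|^2\leq2^{c-\ell}$.
\end{lemma}
\begin{proof}
The $J_k$ with $h(k)=y$ are Kraus operators of a sequential measurement. For any projector $\Pi$, the two terms in $v-(\id-\Pi)v'=\Pi v+(\id-\Pi)(v-v')$ are orthogonal. By induction, $\|J_k\xi_k-\Pi_k\xi_k\|^2\leq\sum_{k'<k,\,h(k')=h(k)}\|\Pi_{k'}\xi_k\|^2$. Now take expectations.
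\end{proof}

\section{Achievable rate region}\label{sec:ach}

In a protocol on $n$ copies, each sender applies a channel to his or her registers and sends the output to Charlie. Charlie applies a channel with output $M^nN^n$. The fidelity of the protocol is that of the final state on $R^nM^nN^n$ with $\Psi^{\otimes n}$. A rate pair is achievable if this fidelity can tend to $1$ with messages of $nQ_A+o(n)$ and $nQ_B+o(n)$ qubits. In this section the parties share neither entanglement nor randomness.

\begin{theorem}\label{thm:ach}
For every pure state $\ket\Psi_{RMN}$, some pair with $Q_A=Q_B\leq r+2\log m+O(1)$ is achievable.
\end{theorem}

\begin{proof}
We construct local channels whose joint output is nearly in product with $R^n$. The senders keep the outputs and send the environments to Charlie. He then holds a purification and decodes by Uhlmann's theorem.

\vspace{0.1in}
\noindent{\bf 1. Quantum states involved in the proof:} Restrict $R$ to the support of $\Psi_R$. Put $S=MN$, $q=1/m$, $z=1+q^2$ and $L_1=K^2m^4$. Let $\rho_{RS}$ result from $\Psi$ when each sender independently replaces his or her register by $\mu$ with probability $q$. Unlabelled norms in this proof are those of Fact \ref{fact:norm}, weighted by tensor powers of $\rho_R$ and $\rho_S$. The Schmidt decomposition for these norms is
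$$\rho_{RS}=\sum_{u\geq0}s_u\,X_u\otimes Y_u,\qquad s_0=1,\quad X_0=\rho_R,\quad Y_0=\rho_S .$$
It has at most $K^2$ terms, the $X_u$ and the $Y_u$ are orthonormal, and they are traceless for $u\geq1$. The map $X\mapsto\Tr_R(\rho_R^{-1/2}X\rho_R^{-1/2}\rho_{RS})$ sends $X_u$ to $s_uY_u$. Up to a transposition it is a channel that replaces its input by $\mu_S$ with probability $q^2$. Flagging this event and using Fact \ref{fact:norm} gives $s_u^2\leq1-q^2$, and hence $zs_u^2\leq1-q^4$, for $u\geq1$.

Let $\Sym$ denote a uniformly random permutation of the $S$ registers. Then $\Sym(\rho^{\otimes L})$ has a Schmidt decomposition of the same kind, with one coefficient $s_{u_1}\cdots s_{u_L}$ for each multiset $\{u_1,\ldots,u_L\}$. Call the number of nonzero indices the degree. The parts $f_j$ of degree $j$ are orthogonal, and
\begin{equation}\label{eq:gen}
\sum_jz^j\|f_j\|^2\leq\prod_{u\geq1}(1-zs_u^2)^{-1}.
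\end{equation}

A \emph{block} consists of $b$ groups of $L_1$ copies, where $b$ will tend to infinity. Let
$$\Omega_{\bR\bS}=\big(\Sym(\rho^{\otimes L_1})\big)^{\otimes b}=\Omega_\bR\otimes\Omega_\bS+\Omega_{\rm low}+\Omega_{\rm high}.$$
Here $\Omega_{\rm low}$ collects the terms of total degree between $1$ and $k=k_1b$, where
$$k_1=\lceil\log(2q^{-4K^2})/\log z\rceil=O(K^2m^2\log m).$$
By (\ref{eq:gen}), $\|\Omega\|^2\leq q^{-4K^2b}\leq2^k$ and $\|\Omega_{\rm high}\|^2\leq z^{-k}q^{-4K^2b}\leq 2^{-b}$.

Let $\mathcal V$ be the set of pure states proportional to $\ket i+\zeta\ket j$, with $i,j\in[d]$ and $\zeta^4=1$. A \emph{pattern} $x=(x_A,x_B)$ specifies, for each sender, at most $k$ positions in a block and a state from $\mathcal V$ for each of them. To apply it, each sender overwrites those positions with those states. Let $\Omega^x$ be the state of a block when $x$ is applied after the noise and before $\Sym$. There are $d^{O(k)}$ patterns, and $\Omega^x\preceq(d/q)^{2k}\Omega$. For a nonempty pattern $x$, define $x^-$ as follows. If $x_A\neq\emptyset$, put $x^-=(\emptyset,x_B)$ and say that Alice owns $x$. Otherwise let $x^-$ be empty and say that Bob owns $x$. Thus $x$ and $x^-$ differ only on the owner's side.

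Every $\ket i\bra j$ is a combination of states in $\mathcal V$ with coefficients of total modulus at most $2$. Since $\|Y_u\|_1\leq1$, each $Y_u$ is a combination of products of two such states, with total modulus at most $4d^4$. Hence each symmetrized string of operators $Y_u$ with degree between $1$ and $k$ is a combination of the $\Omega^x_\bS$, with total modulus $d^{O(k)}$. Its coefficients sum to zero, because it is traceless. There are $d^{O(k)}$ such strings, and so
\begin{equation}\label{eq:low}
\Omega_{\rm low}=\sum_{x\neq\emptyset}\Gamma_x\otimes(\Omega^x_\bS-\Omega^{x^-}_\bS),\qquad \sum_x\|\Gamma_x\|\leq d^{O(k)} .
\end{equation}
Put $j_0=\lceil(2^{k+1}q^{-4}+b)/\ln z\rceil$. For a large enough absolute integer $c$, the number $\Xi=d^{ck}$ is an upper bound on the number of patterns, on $(d/q)^{2k}$, on every $\|\Omega^x\|^2$, on $\sum_x\|\Gamma_x\|$ and on $j_0^3$.

\vspace{0.1in}
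\noindent{\bf 2. The protocol:} The space of $L$ identical registers decomposes as $\bigoplus_\lambda P_\lambda\otimes Q_\lambda$, where the $P_\lambda$ are irreducible representations of the symmetric group. Let $\cK$ embed it in $(\bigoplus P_\lambda)\otimes(\bigoplus Q_\lambda)$ and discard the first factor. This channel is invariant under permutations of its inputs. Its environment has dimension $\sum_\lambda|P_\lambda|\leq\sqrt{2^LL!}\leq(2L)^{L/2}$.

The copies are divided into $L_2=\Xi^{16}$ \emph{ordinary} blocks and, for each nonempty pattern $x$, a further $H=\Xi^{10}$ \emph{decoy} blocks. The senders act as follows.
\begin{enumerate}
\item They apply the noise to every copy.
\item The owner of $x$ privately draws $t_x\in\{0,\ldots,H\}$ with probabilities $w_t=\frac2H\sin^2(\pi t/H)$. The first $t_x$ decoy blocks of $x$ receive pattern $x$, and the others receive $x^-$.
\item Each sender applies $\cK$ to each group of $L_1$ copies.
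\item Each sender applies $\cK$ to the list of all blocks, treating the output of a block as one register.
\end{enumerate}
The environment of Step 1 is i.i.d., with entropy at most $1+2qm=3$ per copy, and is sent by Schumacher compression. Step 2 is a channel on a fraction at most $\Xi^{-5}$ of the copies, so its cost per copy vanishes. Step 3 costs $\frac12\log(2L_1)=r+2\log m+\frac12$ qubits per copy. Step 4 costs at most $\log(4L_2)/(2L_1b)=O(mk_1/L_1)=O(1)$.

\vspace{0.1in}
\noindent{\bf 3. Analysis of the protocol:} The output is unchanged if, after Step 2, both senders apply the \emph{same} random permutations inside the groups and among the blocks. It therefore suffices to show that $R^n$ is decoupled from the state obtained in this way. From now on $\Sym$ permutes blocks.

We use two observations. First, let $\bR_i\bS_i$ be independent pairs and let $P$ be an independent list of $\bS$ registers. The chain rule and data processing give
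\begin{equation}\label{eq:chain}
\mathrm{I}\big(\bR_1\cdots\bR_L:\Sym(\bS_1\cdots\bS_LP)\big)\leq\sum_i\mathrm{I}\big(\bR_i:\Sym(\bS_1\cdots\bS_iP)\big)\leq\sum_i\mathrm{I}\big(\bR_i:\Sym(\bS_iP)\big).
\end{equation}
Second, if $\Tr_\bS E_{\bR\bS}=0$, then the $i$ possible positions of $E$ give orthogonal terms, so
\begin{equation}\label{eq:split}
\|\Sym(E\otimes\Omega_\bS^{\otimes(i-1)})\|^2=\|E\|^2/i .
\end{equation}

\emph{A few ordinary blocks are decoupled.} For $y\in[0,1]$ consider
$$f(y)=\Sym\big((y\Omega+(1-y)\Omega_\bR\otimes\Omega_\bS)^{\otimes L_2}\big)=\sum_jy^jf_j .$$
Every nontrivial Schmidt coefficient $s$ of $\Omega$ satisfies $zs^2\leq1-q^4$. So (\ref{eq:gen}), applied to $\Omega$, gives $\sum_jz^j\|f_j\|^2\leq\exp(2^{k+1}q^{-4})$. The terms with $j>j_0$ thus have total trace norm at most $\exp(-b/2)$. Applying Fact \ref{fact:markov} to the other terms,
$$\|f(1)-f(1-1/\Xi)\|_1\leq4j_0^2/\Xi+2\exp(-b/2)\to0 .$$
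We may therefore replace each ordinary block by $\Omega_\bR\otimes\Omega_\bS$, independently with probability $1/\Xi$. Condition on the set of replaced blocks. With probability tending to $1$, it has at least $\Xi^{15}/2$ elements.

\emph{These blocks hide the decoys.} Fix the numbers $t_x$ and let $P$ consist of the $\bS$ registers of the replaced blocks. Apply (\ref{eq:chain}) to the decoys. Bound each term by Fact \ref{fact:norm} and (\ref{eq:split}), with $E=\Omega^x-\Omega_\bR\otimes\Omega_\bS$ for the pattern $x$ that it carries. The total is $O(\Xi^{11}\cdot\Xi/\Xi^{15})\to0$. By Pinsker's inequality, we may replace every decoy block by the product of its marginals as well.

\emph{The decoys hide the remaining blocks.} Now average over the $t_x$, and add the $\bS$ registers of the decoys to $P$. Apply the first inequality of (\ref{eq:chain}) to the remaining ordinary blocks. Put $\tau=\Sym(\Omega_\bS^{\otimes i}\otimes P)$. The $i$-th term is at most twice the squared norm of
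$$\Sym\big((\Omega_{\rm low}+\Omega_{\rm high})\otimes\Omega_\bS^{\otimes(i-1)}\otimes P\big),$$
weighted by $\Omega_\bR\otimes\tau$. By Fact \ref{fact:norm} and (\ref{eq:split}), the high part has squared norm at most $2^{-b}/i$.

By (\ref{eq:low}), the low part is $\sum_x\Gamma_x\otimes(\tau^x-\tau^{x^-})$, where $\tau^x=\Sym(\Omega^x_\bS\otimes\Omega_\bS^{\otimes(i-1)}\otimes P)$. Consider the channel that, on input $t$, prepares $t$ copies of $\Omega^x_\bS$ and $H+1-t$ copies of $\Omega_\bS^{x^-}$, adds the other blocks, and applies $\Sym$. It maps the law of $t_x+1$ to $\tau^x$ and the law of $t_x$ to $\tau^{x^-}$. Since $\tau\succeq(\tau^x+\tau^{x^-})/(2\Xi)$, Fact \ref{fact:norm} gives
$$\|\tau^x-\tau^{x^-}\|_\tau^2\leq\Xi\sum_t\frac{2(w_{t-1}-w_t)^2}{w_{t-1}+w_t}\leq4\,\Xi\sum_t(\sqrt{w_{t-1}}-\sqrt{w_t})^2=O(\Xi/H^2).$$
The sum in (\ref{eq:chain}) is therefore $O(L_2\Xi^3/H^2+2^{-b}\log L_2)$. This tends to $0$, since $\log L_2$ is linear in $b$. Pinsker's inequality completes the decoupling.

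Finally, the block lengths for consecutive values of $b$ have bounded ratio. So for any large $n$, a bounded number of runs covers all but a fraction $1/m$ of the copies. The rest are sent uncompressed.
\end{proof}

\section{Converse bound}\label{sec:conv}

In this section Alice, Bob and Charlie may share any state that is independent of the source.

\begin{definition}\label{def:exp}
The source $\ket\Psi_{RMN}$ is \emph{expanding} if
\begin{enumerate}
\item $\Psi_R\preceq m\mu_R$, and both $\Psi_M$ and $\Psi_N$ lie between $\mu/m$ and $m\mu$;
\item for all operators $X$ on $M$ and $Y$ on $N$,
$$\big|\Tr\big((\Psi_{MN}-\mu_M\otimes\mu_N)(X\otimes Y)\big)\big|\leq\frac{m}{d\sqrt K}\,\|X\|_2\|Y\|_2 .$$
\end{enumerate}
\end{definition}

For example, a uniform mixture of $K$ distinct Bell states on $m+m$ qubits is expanding if their labels form an $(m/\sqrt K)$-biased set.

\begin{theorem}\label{thm:conv}
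Let $m$ exceed an absolute constant, let $\Psi$ be expanding, and put $g(m)=40\,m\log\log m/\log m$. Suppose that $(Q_A+g(m),\,Q_B+g(m))\notin\cH(m,r)$. Then, for every $n$, every protocol on $n$ copies with messages of at most $nQ_A$ and $nQ_B$ qubits has $\mathrm{F}^2\leq2^{-n}$, whatever entanglement the three parties share.
\end{theorem}

Define $G:\bar N\to RM$ by $\ket\Psi=G\ket\Phi_{\bar NN}$. For an expanding source, $\id/m\preceq G^\dagger G\preceq m\id$. The second condition of Definition \ref{def:exp} enters only through the next lemma. It says that a vector in the range of $G^{\otimes s}$ cannot have every subset of its $R$ registers strongly correlated with one system while its $M$ registers are strongly correlated with another.

\begin{lemma}[Uncertainty relation]\label{lem:unc}
Let $\Psi$ be expanding, let $T,Z$ be arbitrary registers, and let $\eps\in(0,1]$. Let $P$ be a contraction on $R^sT$ and $W$ a contraction on $M^sZ$, such that
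$$\tr_{R_I}(P^\dagger P)\preceq\eps^{2|I|}\id\ \text{ for all }I\subseteq[s],\qquad \tr_{M^s}(W^\dagger W)\preceq\gamma\id .$$
Then, for every $\ell>0$,
$$\|(W\otimes P)G^{\otimes s}\|_\infty\leq2\big(2+\log(K^s|T|)\big)\,m^s\,\big(\eps^\ell+\gamma d^{2\ell}\big)^{1/4}.$$
\end{lemma}

The proof is in Appendix \ref{app:unc}. It is convenient to work with classical messages.

\begin{definition}
An \emph{$(n,a,b)$-code} consists of
\begin{itemize}
\item a pure state $\ket\theta_{E_AE_BT}$ with $\theta_T\preceq2\mu_T$, where $T$ belongs to Charlie;
\item POVMs $(A_j)_{j\in[2^a]}$ on $M^nE_A$ and $(B_k)_{k\in[2^b]}$ on $N^nE_B$;
\item operators $C_{jk}\succeq0$ on $R^nT$ with $\Tr_{R^n}C_{jk}\preceq K^{-n}\id_T$.
\end{itemize}
Its \emph{value} is $p=\sum_{j,k}\Tr\big((A_j\otimes B_k\otimes C_{jk})(\Psi^{\otimes n}\otimes\theta)\big)$. It has \emph{slack} $e$ if
$$e\geq\max\{1,\,n\log m\},\qquad p\geq2^{-e},\qquad a+b+\log|T|+2mn\leq2^e .$$
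\end{definition}

By Fact \ref{fact:dim}, $C_{jk}\preceq\id$. The slack collects all our losses: the factors $2^n$ and $m^n$, and the logarithmic factors in Lemmas \ref{lem:band} and \ref{lem:unc}, are all $2^{O(e)}$.

\begin{lemma}[Removing copies]\label{lem:peel}
Let $\Psi$ be expanding and $\delta\in(0,1]$. Given an $(n,a,b)$-code with slack $e$, there are $s\in\{0,\ldots,n\}$ and an $(n-s,a',b')$-code with slack $e'=O(e/\delta)$, such that
\begin{equation}\label{eq:progress}
2rs\geq2rn-a-2\delta mn-e'
\end{equation}
and
\begin{equation}\label{eq:savings}
a'\leq a-rs+e',\qquad b'\leq b-(2m-r)s+e',\qquad a'+b'\leq a+b-(2m+r)s+e' .
\end{equation}
The same holds with the senders exchanged.
\end{lemma}

\begin{proof}
We proceed in five steps.

\vspace{0.1in}
\noindent{\bf 1. Reducing the rank of the decoder:} Put $\xi_k=\sqrt{B_k}\,\ket\Psi^{\otimes n}\ket\theta$. For a family $v=(v_k)$ define
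$$\sn(v)^2=\sum_{j,k}\bra{v_k}A_j\otimes C_{jk}\ket{v_k}.$$
Then $\sn$ is a seminorm, $\sn\leq\|\cdot\|$, and $\sn(\xi)^2=p$. Lemma \ref{lem:band}, applied to the register $T$, gives $\lambda_0$ and projectors $\Pi_k$ on $T$ with $\eta:=\sn(\Pi\xi)^2/2\geq2^{-O(e)}$. Writing $t=\sum_k\Tr\,\Pi_k$, we have
\begin{equation}\label{eq:t}
(\Pi_k\xi_k)_T\preceq\lambda_0\id,\qquad t\lambda_0\leq2,\qquad t\leq2^b|T| .
\end{equation}
Let $\tilde C_{jk}$ be the part of $\Pi_kC_{jk}\Pi_k$ with eigenvalues at least $\eta$. Define $\tsn$ in the same way as $\sn$, with $\tilde C_{jk}$ in place of $C_{jk}$. Then
\begin{equation}\label{eq:rank}
\tsn(\Pi\xi)^2\geq\eta,\qquad \sum_{j,k}\rank\tilde C_{jk}\leq2^a\,t\,K^{-n}/\eta .
\end{equation}

\vspace{0.1in}
\noindent{\bf 2. Choosing the copies:} Take $\cE$ from Fact \ref{fact:bias} with $\eps=2^{-\delta m}$, so that $\log L\leq2\delta m+O(\log m)$. Let $S^k$ project onto the span of the spaces $(U_{u_1}\otimes\cdots\otimes U_{u_n})^\dagger\,\mathrm{supp}(\tilde C_{jk})$, over all $j$ and $u_1,\ldots,u_n$. Put $P^k=\cE^{\otimes n}(S^k)$, where $\cE$ acts on the $R$ registers. Then $0\preceq P^k\preceq\id\otimes\Pi_k$, and $P^k$ is the identity on each $\mathrm{supp}(\tilde C_{jk})$. Hence
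$$\tsn(P\Pi\xi)=\tsn(\Pi\xi),\qquad \sum_k\Tr P^k\leq L^n2^atK^{-n}/\eta .$$

Expand $P^k$ in Pauli operators on $R^n$. For $D\subseteq[n]$, let $P^k_D$ collect the terms that are non-identity exactly on the copies in $D$. It is a Hermitian operator on $R_DT$, and $P^k=\sum_DP^k_D$. Define $S^k_D$ likewise. By inclusion-exclusion, $\|S_D^k\|_\infty\leq2^{|D|}$. For $I\subseteq D$, write $\cE^{\otimes(D\setminus I)}(S^k_D)=\sum_UU\otimes S_U$, where $U$ runs over Pauli strings that are non-identity on every copy in $I$. Taking $\tr_{R_I}$ of the square of this operator gives $\sum_US_U^\dagger S_U\preceq4^{|D|}\id$. Applying $\cE^{\otimes I}$ multiplies each term by a number of modulus at most $\eps^{|I|}$. Therefore
\begin{equation}\label{eq:hered}
\tr_{R_I}\big((P^k_D)^2\big)\preceq4^{|D|}\eps^{2|I|}\,\id\qquad\text{for all }I\subseteq D .
\end{equation}

By the triangle inequality, some $D$ satisfies $\tsn(P_D\Pi\xi)\geq2^{-n}\sqrt\eta$. Fix it and put $s=|D|$. Fact \ref{fact:dim} gives $(\Pi_k\xi_k)_{R_DT}\preceq K^s\lambda_0\id$. Orthogonality of the Pauli expansion gives $\Tr_{R_DT}(P^k_D)^2\leq K^{s-n}\Tr P^k$. Thus
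$$4^{-n}\eta\leq\|P_D\Pi\xi\|^2\leq K^{2s-n}\lambda_0\sum_k\Tr P^k\leq2K^{2s-2n}L^n2^a/\eta,$$
which proves (\ref{eq:progress}).

\vspace{0.1in}
\noindent{\bf 3. Replacing these copies by entanglement with Charlie:} Put
$$\hat\xi_k=\sqrt{B_k}\;\ket\Psi^{\otimes D^c}\ket\Phi_{\bar NN}^{\otimes D}\ket\theta,\qquad\text{so that}\qquad\xi_k=G^{\otimes D}\hat\xi_k .$$
Let $Z=R_{D^c}M_{D^c}N^nE_AE_B$, so that $\hat\xi_k$ is a vector on $\bar N_DTZ$. Apply Lemma \ref{lem:band} to the family $\Pi\hat\xi$, the register $\bar N_DT$ and the seminorm $v\mapsto\tsn(P_DG^{\otimes D}v)$. We obtain $\lambda$ and projectors $\Pi'_k\preceq\id\otimes\Pi_k$ such that
$$\chi_k=\Pi_k'\hat\xi_k,\qquad \Theta_k=P^k_DG^{\otimes D}\chi_k$$
satisfy $\tsn(\Theta)\geq2^{-O(e)}$ and $\|\Theta\|\leq2^{O(e)}$. The nonzero eigenvalues of $(\chi_k)_Z$ lie in $(\lambda/2,\lambda]$. Since $G^\dagger G\succeq\id/m$, we have $(\Pi_k\hat\xi_k)_T\preceq m^s\lambda_0\id$. Fact \ref{fact:dim} and (\ref{eq:t}) then give
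\begin{equation}\label{eq:lambda}
t\lambda\leq4m^sd^s .
\end{equation}

For a large absolute constant $c$, set
$$\ell=\frac{ce}{\delta m},\qquad\gamma=2^{-ce}d^{-2\ell},\qquad\Lambda=2^{ce}/\gamma=2^{O(e/\delta)} .$$
Let $V_k$ project onto the eigenvalues of $(\Theta_k)_{M_DZ}$ above $\Lambda\lambda d^{-s}$. Let $Y_k$, acting on $Z$, project onto the eigenvalues of $\tr_{M_D}V_k$ that are at most $\gamma$. Then
$$\sum_k\Tr(\id-Y_k)\leq\frac{\sum_k\Tr V_k}{\gamma d^s}\leq\frac{\|\Theta\|^2}{\gamma\Lambda\lambda},\qquad\text{and so}\qquad\|(\id-Y)\chi\|^2\leq2^{-ce}\|\Theta\|^2 .$$
By (\ref{eq:hered}), Lemma \ref{lem:unc} applies to $2^{-s}P_D^k$ and $W=V_kY_k$. Since $Y_k$ commutes with $P^k_DG^{\otimes D}$,
$$\|V\Theta\|\leq\|VY\Theta\|+\|(\id-Y)\Theta\|\leq2^{O(e)}\,2^{-ce/4},$$
where the implied constant does not depend on $c$. Choose $c$ so that this is at most $\tsn(\Theta)/2$. The vectors $\omega_k=(\id-V_k)\Theta_k/\sqrt{2\Lambda}$ then satisfy
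$$p_1:=\tsn(\omega)^2\geq2^{-O(e/\delta)} .$$
The operator $(\omega_k)_{M_DZ}$ is supported in $M_D\otimes\mathrm{supp}((\chi_k)_Z)$, and its eigenvalues are at most $\lambda d^{-s}/2$. Hence $(\omega_k)_{M_DZ}\preceq\mu_{M_D}\otimes(\chi_k)_Z$. By Fact \ref{fact:dom}, there are contractions $X_k:\bar M_D\bar N_DT\to R_DT$ with
\begin{equation}\label{eq:sim}
\omega_k=X_k\Pi_k'\big(\hat\xi_k\otimes\Phi_{\bar MM}^{\otimes D}\big).
\end{equation}
Also $(\omega_k)_{R_DT}\preceq\lambda d^{-s}\,\id\otimes\Pi_k$, which gives
\begin{equation}\label{eq:p1}
p_1\leq\|\omega\|^2\leq t\lambda(K/d)^s .
\end{equation}

The new code will act on the copies in $D^c$. Its shared state is $\theta\otimes\Phi_{\bar MM}^{\otimes D}\otimes\Phi_{\bar NN}^{\otimes D}$, where Alice holds $E_AM_D$, Bob holds $E_BN_D$, and Charlie holds $T'=\bar M_D\bar N_DT$. The senders perform the old measurements. By (\ref{eq:sim}), an operation of Charlie alone produces $\omega_k$, and he holds the registers $R_D$ himself.

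\vspace{0.1in}
\noindent{\bf 4. Shortening the messages:} Since $\sum_k(\hat\xi_k)_{\bar N_DT}=\mu_{\bar N_D}\otimes\theta_T$ and $\sum_k\Tr\,\Pi_k'\leq2/\lambda$,
$$\sum_{k,k'}\|\Pi'_{k'}\hat\xi_k\|^2\leq\frac4{\lambda d^s|T|}=:2^{b_1}.$$
Let $\Pi_{jk}$, acting on $R_DT$, project onto the support of $\Tr_{R_{D^c}}\tilde C_{jk}$. Then $\tilde C_{jk}\Pi_{jk}=\tilde C_{jk}$ and $\Tr\,\Pi_{jk}\leq K^{n-s}\rank\tilde C_{jk}$. By (\ref{eq:rank}),
$$\sum_k\sum_{j,j'}\|\Pi_{j'k}\sqrt{A_j}\,\omega_k\|^2\leq\frac{2^a\,t\lambda}{\eta\,(Kd)^s}=:2^{a_1}.$$
Both sums are at least $p_1$. Put $a'=\lceil a_1+\log(16/p_1)\rceil$ and $b'=\lceil b_1+\log(16/p_1)\rceil$. Alice and Bob send random hashes $h_A(j)$ and $h_B(k)$ of these lengths.

Lemma \ref{lem:hash} gives operators $J_k$ for the projectors $\Pi_k'$ and, for each $k$, operators $J_{jk}$ for the projectors $\Pi_{jk}$. Define the new decoder by
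$$C'_{yz}=\sum_{h_A(j)=y,\;h_B(k)=z}(J_{jk}X_kJ_k)^\dagger\,\tilde C_{jk}\,(J_{jk}X_kJ_k).$$
Fact \ref{fact:dim} gives $\Tr_{R_{D^c}}\tilde C_{jk}\preceq K^{s-n}\id$. Hence $\Tr_{R_{D^c}}C'_{yz}\preceq K^{s-n}\id_{T'}$, as a code requires. To bound the new value $p'$, keep only the terms in which Charlie finds the true $j$ and $k$:
$$p'\geq\sum_{j,k}\big\|\tilde C_{jk}^{1/2}J_{jk}\sqrt{A_j}\,X_kJ_k\big(\hat\xi_k\otimes\Phi^{\otimes D}_{\bar MM}\big)\big\|^2 .$$
Replace $J_k$ by $\Pi'_k$, and then $J_{jk}$ by $\Pi_{jk}$. By Lemma \ref{lem:hash}, each replacement changes the square root of this sum by at most $\sqrt{p_1}/4$ in expectation. By (\ref{eq:sim}), the resulting sum is $p_1$. So some choice of hash functions gives $p'\geq p_1/4$.

\vspace{0.1in}
\noindent{\bf 5. The savings:} Equations (\ref{eq:lambda}), (\ref{eq:p1}) and (\ref{eq:t}) give
$$2^{a_1}\leq\frac{4m^s}{\eta}\,2^{a-rs},\qquad 2^{b_1}\leq\frac4{p_1}\,2^{b-(2m-r)s},\qquad 2^{a_1+b_1}\leq\frac4\eta\,2^{a+b-(2m+r)s}.$$
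This proves (\ref{eq:savings}). Since $\log|T'|+2m(n-s)=\log|T|+2mn$, the new code has slack $O(e/\delta)$. Definition \ref{def:exp} is symmetric in $M$ and $N$, which gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
Suppose that a protocol has $\mathrm{F}^2>2^{-n}$. Run it many times in parallel, on $n_0$ copies in all, so that $\mathrm{F}^2>2^{-n_0}$. Give Charlie a purification of the shared state, and replace the messages by teleportation. The senders now perform POVMs, with messages of $a_0\leq2n_0Q_A$ and $b_0\leq2n_0Q_B$ bits.

Let $\mathcal D_{jk}$ be Charlie's channel and put $C_{jk}=m^{-n_0}\mathcal D_{jk}^\dagger(\Psi^{\otimes n_0})$. Since $\|\Psi_{MN}\|_\infty\leq m/K$, these operators satisfy the constraint of a code, and the value exceeds $(2m)^{-n_0}$. Apply Lemma \ref{lem:band} to the shared state, with the square root of the value as seminorm. Normalizing the resulting vector and restricting $T$ to its support ensures $\theta_T\preceq2\mu_T$. As $\log|T|$ grows linearly in $n_0$, for large $n_0$ we have an $(n_0,a_0,b_0)$-code with slack $e_0=3n_0\log m$.

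Put $\delta=10\log\log m/\log m$. As long as the current $(n,a,b)$-code satisfies
$$\min\{a,b\}<2rn-4\delta mn_0,$$
apply Lemma \ref{lem:peel}, with the sender of the shorter message in the role of Alice. During the first $4/\delta+1$ rounds, the slack is at most
$$O(1/\delta)^{4/\delta+1}e_0\leq m^{0.4+o(1)}n_0\leq\delta^2mn_0$$
for large $m$. By (\ref{eq:progress}), each such round has $2rs\geq\delta mn_0$, and so removes at least $\delta n_0/4$ copies. The process therefore stops after at most $4/\delta$ rounds. If $n_*$ copies remain, both final messages have length at least $2rn_*-4\delta mn_0$.

Suppose first that $r\leq m$. By (\ref{eq:savings}), the decrease of $(a,b)$ in a round, plus $(e',e')$, has both coordinates at least $rs$ and sum at least $(2m+r)s$. It thus dominates $2s$ times a convex combination of $(r/2,m)$ and $(m,r/2)$. The final pair, plus $4\delta mn_0(1,1)$, dominates $2n_*(r,r)$. Adding these contributions,
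$$(a_0,b_0)+8\delta mn_0(1,1)\in2n_0\,\cH(m,r).$$
Since $4\delta m=g(m)$, this contradicts the hypothesis.

If $r>m$, then $\cH(m,r)$ is defined by $Q_A,Q_B\geq r/2$ and $Q_A+Q_B\geq m+r/2$. The same summation gives $a_0+b_0+16\delta mn_0\geq(2m+r)n_0$. For the individual rates, note that for each $j$ the operator $\bra\theta\sum_kB_k\otimes C_{jk}\ket\theta$ on $R^{n_0}N^{n_0}$ is positive with trace at most $(d/K)^{n_0}$. Since $A_j\preceq\id$ and $\|\Psi_{RN}\|_\infty\leq m/d$, we obtain $2^{-e_0}\leq2^{a_0}(m/K)^{n_0}$. Hence $Q_A\geq r/2-2\log m$, and likewise for $Q_B$. This again contradicts the hypothesis.
\end{proof}

\section{Rate region of a random source}\label{sec:region}

\begin{theorem}\label{thm:main}
Let $m$ be large and $\Psi$ expanding. Let $\mathcal R_{\rm none}$ and $\mathcal R_{\rm all}$ be the sets of rate pairs achievable with no shared resource and with arbitrary tripartite entanglement, respectively. Then
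$$\cH(m,r)+O(\log m)(1,1)\;\subseteq\;\mathcal R_{\rm none}\;\subseteq\;\mathcal R_{\rm all}\;\subseteq\;\cH(m,r)-g(m)(1,1).$$
A Haar-random $\ket\Psi_{RMN}$ is expanding with probability $1-o(1)$ as $m\to\infty$, uniformly in $1\leq r\leq2m$.
\end{theorem}
\begin{proof}
The corners $(\frac12\mathrm{I}(R:M),\mathrm{S}(N))$ and $(\mathrm{S}(M),\frac12\mathrm{I}(R:N))$ are achievable without entanglement \cite[Section X]{ADHW}. For an expanding source, both mutual informations are at most $r+\log m$. Theorem \ref{thm:ach} and time sharing give the first inclusion, and Theorem \ref{thm:conv} gives the last. The final assertion is proved in Appendix \ref{app:random}.
\end{proof}

The following consequences hold for expanding sources with $r=\lfloor\alpha m\rfloor$, where $\alpha\in(0,2]$ is fixed and $m\to\infty$.
\begin{enumerate}
\item The optimal total rate is $\min\{2r,\,m+r/2\}+o(m)$, with or without entanglement. For $\alpha\leq2/3$, separate encoding thus doubles the cost of joint encoding, to leading order.
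\item The region (\ref{eq:fqsw}) is optimal up to $o(m)$ if and only if $\alpha\geq2/3$.
\item Squashed entanglement is at least the coherent information \cite{Squashed}. So the outer bound of \cite{ADHW} on the total rate is at most $3r/2+O(\log m)$. It is loose by $\Omega(m)$ for every $\alpha<1$.
\item With entanglement between each sender and Charlie, the optimal total rate equals $\frac12(\mathrm{S}(M)+\mathrm{S}(N)+\mathrm{S}(R))-I_{\rm ind}$, where $I_{\rm ind}$ is the mutual independence \cite[Theorem 7]{HOW}. Hence $I_{\rm ind}=\max\{m-3r/2,\,0\}+o(m)$.
\item It was asked in \cite{HOW} whether $(\frac12\mathrm{I}(R:M),\,\mathrm{S}(N)-I_{\rm ind})$ is always achievable. For $\alpha<2/3$ this pair is $(r/2,\,3r/2)+o(m)$, which is at distance $\Omega(m)$ from $\cH(m,r)$. So the answer is no.
\end{enumerate}

\subsection*{Conclusion}

We have found the quantum Slepian-Wolf region of expanding sources, and hence of random sources, to leading order in the number of qubits. Three restrictions remain. The converse has an additive gap of $O(m\log\log m/\log m)$, so it is informative only when $r$ is larger than this. The gap comes from the growth of the slack in Lemma \ref{lem:peel}, and we do not know whether $O(\log m)$ is possible. Next, the local dimensions must be equal, because the estimate behind Lemma \ref{lem:unc} is too weak for the sender with the larger register. Finally, we have not treated the side information allowed in \cite{AJW}.

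\appendix

\section{Proof of the uncertainty relation}\label{app:unc}

Put $\cN(Y)=\Tr_R(GYG^\dagger)$ and $\Delta(Y)=\cN(Y)-\Tr(Y)\mu_M$. We have $\Tr(\Psi_{MN}(X\otimes Y))=\frac1d\Tr(X\cN(Y^{\mathsf T}))$. So the second condition of Definition \ref{def:exp} says that $\|\Delta(Y)\|_2\leq(m/\sqrt K)\|Y\|_2$. This is a bound on an operator between Hilbert spaces, and it therefore multiplies under tensor products.

\begin{proof}[Proof of Lemma \ref{lem:unc}]
Take a unit vector on $R^sTM^sZ$ and group its squared Schmidt coefficients across $R^sT:M^sZ$ into dyadic intervals, putting all those below $1/(K^s|T|)$ in one group. This writes it as a sum of at most $2+\log(K^s|T|)$ vectors $\phi$. Each has, for some $\lambda$, squared Schmidt coefficients at most $\lambda$ and Schmidt rank at most $2/\lambda$. Fix one such $\phi$ and put
$$v=(W\otimes P)^\dagger\phi,\qquad w=(G^\dagger)^{\otimes s}v .$$
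Then $\|w\|^2\leq m^s$. It suffices to show that $\|w\|^4\leq2m^{4s}(\eps^\ell+\gamma d^{2\ell})$.

\vspace{0.1in}
\noindent{\bf 1. The marginals of $w$:} We claim that, for every $I\subseteq[s]$,
\begin{equation}\label{eq:marg}
\|w_{\bar N_IZ}\|_\infty\leq m^s\lambda\,d^{\,s-|I|}(K\eps^2)^{|I|}.
\end{equation}
The left side is the maximum of $|\langle x\otimes y|w\rangle|^2$ over unit vectors $x$ on $\bar N_{I^c}T$ and $y$ on $\bar N_IZ$. The marginal of $G^{\otimes I^c}x$ on $R_{I^c}T$ has rank at most $|M_{I^c}|=d^{s-|I|}$. Let $\Pi$ project onto its support. Since $W$ is a contraction, $v_{R^sT}\preceq P^\dagger\phi_{R^sT}P\preceq\lambda P^\dagger P$. Hence
$$|\langle G^{\otimes s}(x\otimes y)|v\rangle|^2\leq m^s\|\Pi v\|^2\leq m^s\lambda\,\Tr\big((\Pi\otimes\id_{R_I})P^\dagger P\big)\leq m^s\lambda\,d^{\,s-|I|}K^{|I|}\eps^{2|I|}.$$

\vspace{0.1in}
\noindent{\bf 2. A test of low rank:} Let $\Pi_\phi$ project onto the support of $\phi_{M^sZ}$, and put $H=W^\dagger\Pi_\phi W$. Then $0\preceq H\preceq W^\dagger W$ and $\|H\|_2^2\leq2/\lambda$. Since $P$ is a contraction,
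$$\|w\|^2=\bra\phi(W\otimes P)G^{\otimes s}\ket w\leq\|\Pi_\phi WG^{\otimes s}w\| .$$
Squaring and expanding $\cN^{\otimes s}$, we get
$$\|w\|^4\leq\Tr\big(H\cN^{\otimes s}(w_{\bar N^sZ})\big)=\sum_{I\subseteq[s]}\Tr(H\tau_I),\qquad\tau_I=\Delta^{\otimes I}(w_{\bar N_IZ})\otimes\mu_{M_{I^c}} .$$

\vspace{0.1in}
\noindent{\bf 3. Terms with $|I|\geq\ell$:} By the bound on $\Delta$ and (\ref{eq:marg}),
$$\|\tau_I\|_2^2\leq(m^2/K)^{|I|}\,d^{\,|I|-s}\,\|w\|^2\,\|w_{\bar N_IZ}\|_\infty\leq m^{4s}\lambda\,\eps^{2|I|}.$$
The powers of $K$ and $d$ have cancelled. By the Cauchy-Schwarz inequality, $|\Tr(H\tau_I)|\leq\sqrt2\,m^{2s}\eps^\ell$.

\vspace{0.1in}
\noindent{\bf 4. Terms with $|I|<\ell$:} We have $\tau_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\rho_J$, where
$$\rho_J=\cN^{\otimes J}(w_{\bar N_JZ})\otimes\mu_{M_{J^c}}$$
is positive with trace at most $m^{2s}$. By Fact \ref{fact:dim}, $\rho_J\preceq d^{2|J|}\mu_{M^s}\otimes(\rho_J)_Z$. So $0\leq\Tr(H\rho_J)\leq\Tr(W^\dagger W\rho_J)\leq m^{2s}\gamma d^{2\ell}$.

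There are at most $4^s\leq m^{2s}$ pairs $(I,J)$. Adding all the terms proves the lemma.
\end{proof}

\section{Random sources are expanding}\label{app:random}

Sharper spectral bounds of this type are known \cite{Hastings,GJN}. The following short argument suffices here. A Haar-random state can be written as
$$\ket\Psi=(\zeta Kd)^{-1/2}\sum_{x=1}^K\sum_{i,j}(g_x)_{ij}\ket x_R\ket i_M\ket j_N,$$
where the $g_x$ are independent $d\times d$ matrices with independent complex Gaussian entries of variance $1/d$. The normalization $\zeta$ has mean $1$ and variance $1/(Kd^2)$. So $|\zeta-1|\leq1/(2\sqrt K)$, except with probability at most $4/d^2$.

The marginals $\Psi_M$ and $\Psi_N$ come from $d\times Kd$ Gaussian matrices with $K\geq2$, and $\Psi_R$ comes from a $K\times d^2$ Gaussian matrix with $K\leq d^2$. The standard bounds on extreme singular values \cite[Chapter 6]{ABMB} give the first condition of Definition \ref{def:exp}, even with a constant in place of $m$, with probability $1-o(1)$.

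For the second condition, let $\mathcal G_x(X)=g_x^\dagger Xg_x$. Then
$$\Tr\big(\Psi_{MN}(X\otimes Y)\big)=\frac1{\zeta Kd}\sum_x\Tr\big(\mathcal G_x(X)Y^{\mathsf T}\big),\qquad\mathbb E\,\mathcal G_x(X)=\Tr(X)\mu .$$
As an operator on the $d^2$-dimensional Hilbert-Schmidt space, $\mathcal G_x$ has norm $\|g_x\|_\infty^2$, and $\mathbb E\|g_x\|_\infty^4=O(1)$. Symmetrization and the matrix Khintchine inequality \cite[Chapter 4]{Tropp} give
$$\mathbb E\Big\|\sum_x(\mathcal G_x-\mathbb E\,\mathcal G_x)\Big\|\leq O(\sqrt{\log d})\Big(\sum_x\mathbb E\|\mathcal G_x\|^2\Big)^{1/2}=O(\sqrt{Km}).$$
Hence this norm is at most $m\sqrt K/4$, except with probability $O(m^{-1/2})$. Together with the bound on $\zeta$ and the inequality $|\Tr X\,\Tr Y|\leq d\|X\|_2\|Y\|_2$, this gives the second condition. \hfill$\square$

\end{document}
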